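# Almost Linearly Many Scaling Phases Suffice for the Minimum Cost Flow Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Let min(cx : Ax = b, 0 ≤ x ≤ u) be a flow problem with n vertices, m edges and real data. By a *phase* we mean the solution of one flow problem with real costs whose supplies and capacities are integers of size O(m³). The known bounds on the number of phases in genuinely polynomial scaling are at least of order min(m, n²). We show that Õ(n^{1+ε}) phases suffice for every fixed ε > 0, where Õ hides powers of log m. The remaining work is deterministic and takes Õ(n^{1+ε}) parallel steps on polynomially many processors.

We also give two randomized parallel algorithms with polynomially many processors whose time bounds include the phases. The first takes Õ(n BIT(c)) expected steps when c is integral and b and u are real. The second takes Õ(n BIT(b,u)) expected steps when b and u are integral and c is real. Here BIT denotes the largest bit length. When all of the data are real, we improve the number of phases but not the parallel running time.

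Key words: network flow, scaling, genuinely polynomial algorithm, parallel algorithm, online prediction.

## Introduction

This paper concerns the capacitated minimum cost flow problem

$$\begin{aligned}&\text{Minimize}&&cx\\&\text{Subject to}&&Ax=b\\&&&0\le x\le u,\end{aligned}\tag{1}$$

on a directed graph G = (V,E) with n vertices and m edges. The column of A for the edge (i,j) has +1 in row i and −1 in row j. The vectors b, c and u are real, and parallel edges are allowed. If c is integral, let BIT(c) = max ⌈log₂(|c_e|+2)⌉. Define BIT(b,u) in the same way from the entries of b and u.

Our machine has many processors and a shared memory. In one *step* each processor may add, subtract or compare two real numbers, or operate on integers whose length is logarithmic in the number of processors. Sorting, shortest paths and the detection of negative circuits all take Õ(1) steps on polynomially many processors.

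A *phase* finds an optimal flow for a feasible instance with at most n+1 vertices and O(m) edges whose supplies and capacities are integers of absolute value O(m³). Its costs may be real. Processing one more bit of b and u in Edmonds-Karp scaling is a phase. We ask how many phases are needed when b and u have infinitely many bits.

We prove three results, each with polynomially many processors.

* For fixed ε > 0 and arbitrary real data, (1) can be solved deterministically in Õ(n^{1+ε}) steps if a phase is counted as one step. The phases are executed one at a time (Theorem 1).
* If c is integral, (1) can be solved in Õ(n BIT(c)) expected steps, phases included (Theorem 2).
* If b and u are integral, (1) can be solved in Õ(n BIT(b,u)) expected steps, phases included (Theorem 3).

A known lower bound shows that in this model the exponent of n in the first two results cannot be brought below 1.

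The difficulty is that the m capacities may have m different orders of magnitude, and a scaling algorithm stops at each of them. We instead guess, for every edge, whether it is empty or full at the optimum. We then go directly to the largest scale at which the guess fails, where one phase exposes a wrong guess. Our main lemma shows how to revise the guesses so that only Õ(n^{1+ε}) wrong ones are ever exposed, whatever the real costs may be.

## 1. Background

Edmonds and Karp (1972) introduced scaling, with one phase for each bit of the supplies and capacities. Tardos (1985) gave the first genuinely polynomial algorithm, that is, one whose number of operations does not depend on the sizes of the numbers. Orlin (1984) showed that Edmonds-Karp scaling itself becomes genuinely polynomial, even for real supplies, if it skips the scales at which the optimal tree does not change. For an uncapacitated problem, O(n log n) scales remain.

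The usual way of removing capacities turns every edge into a vertex, and the bound for (1) becomes Õ(m). The algorithm of Orlin (1993) needs Õ(m) shortest path computations, and that of Galil and Tardos (1988) needs Õ(n²). We know of no earlier bound on the number of phases of smaller order than min(m, n²).

The same count governs parallel time. Orlin's algorithm takes Õ(m) steps; Karczmarz and Pilarski (2026) discuss this bound in their study of maximum flows with real capacities. Much faster parallel algorithms are known when the costs, supplies and capacities are all short integers. See Orlin and Stein (1993) and van den Brand et al. (2025). Theorems 2 and 3 restrict only one side of the data.

We borrow several ideas. The mistake-bound model is that of Littlestone (1988), and our predictor uses the matrix exponential update of Tsuda, Rätsch and Warmuth (2005). Hazan, Kale and Shalev-Shwartz (2012) used such an update to predict an unknown ordering, which corresponds to our prediction problem when c = 0. Inferring signs from terms of smaller magnitude is central to Kane, Lovett and Moran (2019). Lemma 6 adapts the "bunches" of Thorup and Zwick (2005). Discarding edges by means of a random forest recalls Karger, Klein and Tarjan (1995).

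Section 2 reduces (1) to a prediction problem. Section 3 solves that problem and bounds the number of phases. Section 4 gives the two parallel algorithms, and Section 5 gives the lower bound.

## 2. Scaling with a Predictor

<u>Notation and Definitions</u>

Each edge e = (i,j) gives two *arcs*. The arc (i,j) has cost c_e and residual capacity u_e − x_e. The arc (j,i) has cost −c_e and residual capacity x_e. For an arc a, we write c_a for its cost, r_a(x) for its residual capacity, and ā for the other arc of the same edge. Walks and circuits consist of arcs, and the pair a, ā counts as a circuit.

A *potential* is a vector y indexed by V. The reduced cost of the arc a = (i,j) is $c^y_a=c_a-y_i+y_j$. A potential is *optimal* if it maximizes

$$\Phi(y)=by+\sum_{e\in E}u_e\min(0,c^y_e).$$

A feasible flow x and a potential y are both optimal if and only if

$$r_a(x)>0\ \text{ implies }\ c^y_a\ge 0\quad\text{for every arc }a.\tag{2}$$

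An arc a is *valid* if $c^y_a\ge0$ for every optimal y. By (2), an arc with positive residual capacity in some optimal flow is valid.

Let ω_a be the supremum of $c^y_a$ over all optimal y. To *fix* the arc a is to set $r_{\bar a}(x)=0$, delete its edge, and adjust b. If ω_a > 0, then fixing a loses no optimal flow, and every optimal potential remains optimal.

For a set K of arcs, let Y(K) be the set of potentials y with $c^y_a\ge0$ for all a ∈ K. Let d_K(i,j) be the least cost of a walk from i to j in K. If Y(K) is nonempty, the supremum of y_i − y_j over Y(K) is d_K(i,j).

We make two assumptions.

A1. G has no loops, n ≥ 2, each capacity is positive and finite, and the supplies sum to 0.

A2. Some vertex is joined to every other vertex, in both directions, by edges of capacity at least ‖b‖₁.

To obtain A2, add artificial edges of capacity ‖b‖₁+1 and cost n(1+max|c_e|). An optimal flow uses one of them only if the original problem is infeasible. By A2, problem (1) is feasible and m ≥ n. For subproblems we require only feasibility, and n and m continue to refer to the original graph.

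<u>Two Proximity Lemmas</u>

Results of the following kind are standard; see Orlin (1984), Tardos (1985) and Cook et al. (1986). We prove the forms that we use.

LEMMA 1. Let x′ be optimal for the supplies b′ and capacities u′. Suppose that u ≤ u′ and that the problem with data b, u is feasible. Then that problem has an optimal flow x with ‖x − x′‖∞ ≤ ‖b − b′‖₁ + ‖u′ − u‖₁.

PROOF. Choose an optimal x closest to x′ in the 1-norm. Decompose x − x′ into flows on paths and circuits that agree with it in sign. The paths carry a total of ‖b − b′‖₁/2.

A small multiple of any of the circuits can be added to x′, so its cost is nonnegative. By the choice of x, no positive multiple of it can be subtracted from x. Hence the circuit contains an edge e with x_e = u_e < x′_e. The circuits through such an edge carry at most u′_e − u_e in total. □

LEMMA 2. Let y be optimal for the costs c, and let ‖c′ − c‖∞ ≤ τ. Then there is a potential y′, optimal for c′, such that any two entries of y′ − y differ by at most (n−1)τ.

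PROOF. Let x be optimal for c, and let x′ and y′ be optimal for c′. Suppose that the sorted entries of y′ − y have a gap larger than τ, and let S be the set of vertices above the gap. Every arc a leaving S satisfies $(c')^{y'}_a<c^y_a$.

If such an arc had r_a(x′) > r_a(x), then (2) would give $(c')^{y'}_a\ge0\ge c^y_a$, which is impossible. The total residual capacity leaving S is the same for all feasible flows. Hence r_a(x′) = r_a(x) for every arc a leaving S.

Now lower y′ on S until the gap equals τ. For each arc a leaving S, the number $(c')^{y'}_a$ increases but stays at most $c^y_a$. Thus (2) still holds for both a and ā. Repeat for each gap. □

<u>Correcting a Guess</u>

An *orientation* σ contains exactly one arc of each edge. It represents the guess that these arcs have positive reduced cost. The *flow of σ* is the vector x with $r_{\bar a}(x)=0$ for all a ∈ σ. It need not satisfy Ax = b.

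LEMMA 3. Given a feasible problem and an orientation σ, we can decide in Õ(1) steps whether the flow of σ is optimal. If it is not, one phase and Õ(1) further steps find a valid arc outside σ.

PROOF. Regard the arcs of σ as the edges, and measure flows from the flow of σ. The problem becomes min(cf : Af = g, 0 ≤ f ≤ u) for a new supply vector g. It suffices to find an edge that is positive in some optimal f.

Let δ₁ be the largest number such that the edges of capacity at least δ₁ contain a directed circuit of negative cost, with δ₁ = 0 if there is no such circuit. We find it by testing all capacities in parallel. Let δ = max(‖g‖₁, δ₁). Then f = 0 is optimal if and only if δ = 0. Suppose that δ > 0. We need two facts.

(i) *Every optimal f has ‖f‖∞ ≥ δ/(2m).* Indeed ‖g‖₁ ≤ 2m‖f‖∞, and f saturates an edge of every negative directed circuit.

(ii) *Some optimal f has ‖f‖∞ ≤ (m+1)δ.* Take an optimal f of least 1-norm. It decomposes into paths carrying at most δ in total and at most m circuits. Each circuit is negative, and so carries at most δ₁.

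Let v_e = min(u_e, (m+1)δ). By (ii), the problem with capacities v is feasible, and its optimal flows are optimal for u.

Let η = δ/(10m²). Give edge e the capacity ⌈v_e/η⌉ and vertex i the supply ⌊g_i/η⌋. Add a new vertex whose supply balances the others, with an edge of capacity 1 and cost 0 from it to each old vertex. These integers are O(m³), and they can be found by comparisons with multiples of δ. The new problem is feasible: divide a flow feasible for (g,v) by η, and put the fractional parts of the numbers g_i/η on the new edges.

Solve this problem in one phase. Let f′ be η times the solution, restricted to the old edges. Then f′ is optimal for supplies and capacities within η of g and v in each entry, and these capacities are at least v. By Lemma 1 there is an optimal f with

$$\|f-f'\|_\infty\le(n+m)\eta\le\delta/(5m).$$

Choose e to maximize f′_e. By (i), f_e ≥ δ/(2m) − 2δ/(5m) > 0. □

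<u>The Contracted Problem</u>

Let K be a set of valid arcs. Put i and j in the same *block* if d_K(i,j) + d_K(j,i) = 0. Choose a root in each block, and let p_i be the distance in K from i to its root. Every y ∈ Y(K), and hence every optimal y, has the form p + z with z constant on blocks.

An edge or arc is *outer* if its ends lie in different blocks. Let PROB(K) be the problem obtained by contracting the blocks, adding the supplies within each block, and keeping the outer edges with costs $c^p$. This problem is feasible, and its dual objective at z differs from Φ(p+z) by a constant. Thus z is optimal for PROB(K) if and only if p + z is optimal for (1). In particular, an arc valid for PROB(K) is valid for (1).

A *predictor* is a procedure that maintains an orientation σ of G. It may change σ whenever an arc outside σ is *reported* to it.

ALGORITHM 1. "Scaling with a Predictor".

```
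Begin
    let K be empty, and let σ be the predictor's orientation;
    while the flow of σ on the outer edges is not optimal for PROB(K) do
    begin
        apply Lemma 3 to PROB(K) to find a valid outer arc a not in σ;
        add a to K and recompute the blocks;
        if a is still outer, then report a and let σ be the new orientation;
    end
    add the outer arcs of σ to K;
end.
```

LEMMA 4.

(i) The number of phases is at most n−1 plus the number of reports.

(ii) At every moment, each circuit of reported arcs has positive cost.

(iii) If the algorithm stops, then Y(K) is the set of all optimal potentials.

PROOF. An iteration without a report merges two blocks, and blocks never split. This proves (i).

A circuit of valid arcs has nonnegative cost. Suppose that a circuit of reported arcs has cost 0. Let a be its arc whose first entry into K came last. That entry put the ends of a in one block, so a was reported neither then nor later. This contradiction proves (ii).

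At the end, the flow of σ is optimal for PROB(K), so the arcs added in the last line are valid. Conversely, any y in the final set Y(K) has the form p + z, where z satisfies (2) together with that flow. Thus y is optimal. □

REMARK 1. By (iii), ω_a = c_a + d_K(j,i) for each arc a = (i,j). Fix every arc with ω_a > 0. If the remaining edges form a forest, then Ax = b determines their flows, and we obtain an optimal flow in Õ(1) steps.

This happens whenever the optimal flow is unique. Indeed, by strict complementarity (Goldman and Tucker (1956)), ω_a ≤ 0 implies that $r_{\bar a}(x)>0$ for some optimal x. The unique optimal flow therefore lies strictly between its bounds on all remaining edges, and so these edges form a forest.

## 3. A Predictor that Makes Few Mistakes

By (ii) of Lemma 4, some potential y gives every reported arc a positive reduced cost. The predictor does not know y. We will describe the relevant signs by a few approximations per vertex, drawn from lists that depend only on G and c.

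<u>Schemes and Markings</u>

A *scheme* consists of an index set R and a sorted list Γ(r,i) of real numbers for each r ∈ R and i ∈ V. By repeating entries we give all lists the same length $2^\ell$, where ℓ ≥ 1. The *size* N of the scheme is the total length of its lists.

A *marking of width β* places *upper* and *lower* marks on list entries, with at most β marks in all on the lists of any one vertex. It *endorses* the arc a = (i,j) if

$$c_a-\xi+\xi'>0\tag{3}$$

for some r, some ξ ∈ Γ(r,i) with an upper mark, and some ξ′ ∈ Γ(r,j) with a lower mark. It *explains* a set of arcs if it endorses each arc of the set and none of their reverses.

LEMMA 5. For every scheme and every integer β ≥ 1 there is a deterministic predictor with the following property. As long as some marking of width β explains the reported arcs, the number of reports is O(nβ² log⁵ N). Initialization and each update take a number of steps polylogarithmic in Nmβ, on a number of processors polynomial in Nmβ.

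PROOF. We first encode (3) by sparse matrices. A *token* is a quadruple (r, i, type, I), where the type is upper or lower and I is a dyadic interval of positions in Γ(r,i). There are fewer than 4N tokens.

Fix a = (i,j) and r. Let S be the set of pairs of positions (p,q) whose entries satisfy (3). For a dyadic interval I, let J(I) be the set of q such that I is a maximal dyadic interval with I × {q} ⊆ S. Since the lists are sorted, J(I) is a difference of two final segments. It therefore splits into at most 2ℓ dyadic intervals J.

The resulting rectangles I × J partition S. Each I occurs in at most 2ℓ of them. For fixed q, the set of p with (p,q) ∈ S is an initial segment, so each J occurs in at most ℓ of them.

Let Y_a be the adjacency matrix of the graph on the tokens that joins (r, i, upper, I) to (r, j, lower, J), for every r and every such rectangle. Let $X_a=Y_a-Y_{\bar a}$. The two graphs use disjoint sets of tokens, so the eigenvalues of X_a are at most ρ = 2ℓ in absolute value. Let Π_a be the diagonal 0-1 matrix that selects the tokens of i and j. Then X_a = Π_a X_a Π_a.

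We now define the predictor. Put β′ = (ℓ+1)β and α = 1/(2ρ²β′). The predictor keeps a symmetric matrix H, initially 0. For one arc a of each edge it computes

$$\operatorname{tr}(e^HX_a)/\operatorname{tr}e^H$$

to within 1/(2nβ′). It puts a in σ if the result is positive, and ā otherwise. Thus every reported arc a satisfies

$$\operatorname{tr}(e^HX_a)\le \operatorname{tr}e^H/(2n\beta').\tag{4}$$

When a is reported, the predictor adds Δ = αX_a − α²ρ²Π_a to H.

We bound the growth of H from above. Since αρ ≤ 1/2, and ln(1+s) ≥ s − s² for |s| ≤ 1/2, the matrix $\mathrm{Id}+\alpha X_a-e^\Delta$ is positive semidefinite. The Golden-Thompson inequality states that $\operatorname{tr}e^{H+\Delta}\le\operatorname{tr}(e^He^\Delta)$ for symmetric matrices. With (4), it shows that a report multiplies $\operatorname{tr}e^H$ by at most 1 + α/(2nβ′). After t reports, the largest eigenvalue of H is therefore at most

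$$\ln(4N)+t\alpha/(2n\beta').\tag{5}$$

For a bound from below, take a marking that explains these t reports. Let χ be the 0-1 vector of the tokens whose interval contains a mark of the token's type. It has at most β′ ones for each vertex. The number χᵀY_aχ is at least 2 if a is endorsed, and is 0 otherwise. Each report therefore increases χᵀHχ by at least

$$2\alpha-2\beta'\alpha^2\rho^2=\alpha.$$

Since χᵀχ ≤ nβ′, the largest eigenvalue of H is at least tα/(nβ′). Comparison with (5) gives t ≤ 4n(β′ρ)² ln(4N), as required.

Finally, the entries of H are rationals with a common denominator, and ‖H‖ ≤ t. Polynomially many terms of the exponential series give the required accuracy. They can be computed exactly by repeated squaring and multiplication of integer matrices, within the stated bounds. □

<u>A Scheme for Real Costs</u>

Fix an integer h with 1 ≤ h ≤ log₂ n. Call a walk *short* if it has at most h arcs; the empty walk at a vertex is short. Let

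$$t_0=\lceil3n^{1/h}\ln(3hn)\rceil,\qquad\beta_0=ht_0.$$

LEMMA 6. Give the edges nonnegative weights. There is a family W of short walks such that

(i) at most β₀ walks of W end at any vertex, and

(ii) for each edge e with ends i and j, the family contains a walk to i and a walk to j that start at the same vertex and use no edge heavier than e.

PROOF. Let R₀ = V and R_h = ∅. For 0 < k < h, form R_k by keeping each vertex of R_{k−1} independently with probability $n^{-1/h}$. Let D_k(r,i) be the least s ≥ 0 such that some walk from r to i has at most k arcs, all of weight at most s. Let it be ∞ if there is no such s.

For 0 ≤ k < h, let S_k(i) be the set of r ∈ R_k for which D_{k+1}(r,i) is finite and smaller than D_{k+1}(r′,i) for every r′ ∈ R_{k+1}. For each such r, put into W a walk attaining D_{k+1}(r,i).

If k < h−1, order R_k by D_{k+1}(·,i). The members of S_k(i) precede the first vertex that is kept. Hence |S_k(i)| > t₀ with probability at most (3hn)⁻³. The set R_{h−1} has expected size $n^{1/h}$, so its size exceeds t₀ with probability at most 1/3. Thus some choice of the sets satisfies (i).

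To prove (ii), let e have weight s. Take the largest k < h such that some r ∈ R_k has D_k(r,i) ≤ s or D_k(r,j) ≤ s. The value k = 0 qualifies. Using e if necessary, we see that D_{k+1}(r,i) and D_{k+1}(r,j) are both at most s. No vertex of R_{k+1} has either property. Hence r lies in both S_k(i) and S_k(j). □

We can now define the scheme. Let C consist of the number 1 and the nonzero absolute costs of all closed walks with at most 2h+1 arcs. Put

$$\theta=\frac1{16h},\qquad M=64h,\qquad\kappa=\lceil n\beta_0\log_2(2M)+\log_2(2/\theta)\rceil.$$

Let Λ be the set of numbers $t\,2^k\gamma$, where γ ∈ C and t and k are integers with |t| ≤ M and |k| ≤ κ. Take R = V. Let Γ(r,i) list all numbers λ − c(P), where λ ∈ Λ and P is a short walk from r to i.

This scheme has size $m^{O(h)}$. It can be built in Õ(κ) steps by doubling and sorting. To avoid halving, we first multiply the costs and the constant 1 by $2^\kappa$, which changes no comparison.

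LEMMA 7. For every potential y, some marking of this scheme of width 2β₀ explains the set of arcs a with $c^y_a>0$.

PROOF. Apply Lemma 6 with the weights $|c^y_e|$. For a walk P ∈ W from r to i, let z(P) = c(P) − y_r + y_i be its reduced cost. We would like to approximate z(P) by members of Λ. Its magnitude may be far from every member of C, so we first compress the magnitudes.

Let Z be the set of nonzero numbers |z(P)| for P ∈ W; it has at most nβ₀ members. Sort Z ∪ C, and cut it into *runs* wherever two consecutive members have ratio greater than M. Call a run *anchored* if it meets C.

We multiply each unanchored run by a positive factor. Take those above the lowest anchored run in increasing order. Whenever the ratio across the gap just below such a run exceeds 2M, scale the run down until that ratio is 2M. Treat the runs below the lowest anchored run symmetrically, scaling them up.

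Let φ be the resulting map, extended by φ(0) = 0 and φ(−s) = −φ(s). It preserves order, fixes C, and preserves ratios within a run. Ratios between different runs remain greater than M. Each nonzero |φ(z(P))| is within a factor $(2M)^{n\beta_0}$ of some γ ∈ C.

Write z̃(P) = φ(z(P)). We claim that there are z⁺(P) and z⁻(P) in Λ such that

$$z^+(P)-\tilde z(P)\ \text{ and }\ \tilde z(P)-z^-(P)\ \text{ both lie in }\ \big[\,\theta|\tilde z(P)|,\ 2\theta|\tilde z(P)|\,\big].\tag{6}$$

If z̃(P) = 0, take both to be 0. Otherwise choose |k| ≤ κ with $\theta|\tilde z(P)|/2<2^k\gamma\le\theta|\tilde z(P)|$. Each of the two required intervals then contains a multiple $t\,2^k\gamma$, and |t| ≤ 4/θ = M.

For each P ∈ W from r to i, put an upper mark on z⁺(P) − c(P) and a lower mark on z⁻(P) − c(P) in Γ(r,i). This marking has width 2β₀.

Consider an arc a = (i,j), and walks P, Q ∈ W from a common vertex to i and j respectively. Let g = c(P) + c_a − c(Q). This is the cost of a closed walk with at most 2h+1 arcs, so φ(g) = g. Define

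$$s=g+z(Q)-z(P),\qquad\tilde s=g+\tilde z(Q)-\tilde z(P),\qquad F=g+z^-(Q)-z^+(P).$$

Then $s=c^y_a$, and F is the left side of (3) for the upper mark of P and the lower mark of Q.

Let μ be the largest of |g|, |z(P)| and |z(Q)|. If μ = 0, then s = F = 0. Otherwise let μ̃ = φ(μ). For each of the three terms v, the numbers v/μ and φ(v)/μ̃ are equal if |v| lies in the run of μ. If it does not, they have the same sign and magnitude less than 1/M. Consequently,

$$|s/\mu-\tilde s/\tilde\mu|\le2/M=\theta/2.\tag{7}$$

Let ν = (|z̃(P)| + |z̃(Q)|)/μ̃, so that 0 ≤ ν ≤ 2. By (6),

$$\tilde s/\tilde\mu-2\theta\nu\ \le\ F/\tilde\mu\ \le\ \tilde s/\tilde\mu-\theta\nu.\tag{8}$$

We first show that F > 0 implies s > 0. By (8), s̃/μ̃ > θν. If ν ≥ 1/2, then s̃/μ̃ > θ/2. If ν < 1/2, then |g| = μ̃, so |s̃|/μ̃ > 1/2, and again s̃/μ̃ > θ/2. Now (7) gives s > 0. Thus only arcs of positive reduced cost are endorsed.

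Conversely, suppose that $s=c^y_a>0$, and choose P and Q by (ii) of Lemma 6. Then |z(P)| and |z(Q)| are at most hs, so μ ≤ (2h+1)s ≤ 3hs. By (7) and (8),

$$\frac F{\tilde\mu}\ \ge\ \frac1{3h}-\frac\theta2-4\theta\ =\ \frac5{96h}\ >\ 0.$$

Hence a is endorsed. □

THEOREM 1. Let h be an integer with 1 ≤ h ≤ log₂ n, and count a phase as one step. Problem (1), with arbitrary real data, can be solved deterministically in $\tilde O(n^{1+2/h})$ steps on $m^{O(h)}$ processors, with the phases executed one at a time.

In particular, Õ(n^{1+ε}) phases suffice with polynomially many processors for each fixed ε > 0, and Õ(n) phases suffice with $m^{O(\log n)}$ processors.

PROOF. Run Algorithm 1 with the predictor of Lemma 5, the scheme above, and β = 2β₀. At any moment, all circuits of reported arcs are positive by Lemma 4. They remain nonnegative if we lower each arc cost slightly. Shortest path distances then give a potential y with $c^y_a>0$ for every reported arc a.

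By Lemmas 7 and 5 there are $\tilde O(n^{1+2/h})$ reports, since log N = O(log² m). By Lemma 4 the same bound holds for the number of iterations. Each iteration takes one phase and Õ(1) other steps, and building the scheme takes $\tilde O(n^{1+1/h})$ steps. One more shortest path computation gives an optimal potential y ∈ Y(K).

It remains to find a flow. Fix every arc with $c^y_a>0$. Any feasible flow on the remaining edges is optimal. Give the k-th remaining edge the cost $2^k$, which makes the optimal flow unique. These costs and the numbers derived from them can be held in binary, and added or compared in Õ(1) steps. Run Algorithm 1 again and apply Remark 1. □

## 4. Two Parallel Algorithms

We now charge for the phases. Throughout this section the number of processors is polynomial in m. We use two known results.

F1. An instance of (1) whose data are all integers bounded by a polynomial in m can be solved, with an integral flow, in Õ(1) expected steps. This follows from the parallel matching algorithms of Karp, Upfal and Wigderson (1986) and Mulmuley, Vazirani and Vazirani (1987). Artificial edges handle infeasibility. A negative circuit test checks the answer, so the answer is always correct.

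F2. A spanning tree of a connected graph can be sampled in Õ(1) steps from a distribution within any prescribed inverse polynomial distance of the uniform distribution, in total variation. See Teng (1995) and Anari et al. (2021).

<u>Integral Costs</u>

LEMMA 8. If the costs are integers bounded by a polynomial in m, then Algorithm 1 can be run in Õ(n) expected steps for arbitrary real b and u.

PROOF. Let U = 1 + max|c_e|. Use a scheme with one index, in which each list holds the multiples of 1/n between −nU and 0.

Every circuit of reported arcs has cost at least 1, so none is negative for the costs c_a − 1/n. With these costs, let y_i be the least cost of a walk of reported arcs starting at i, the empty walk included. Then y_i is in the list of i, and $c^y_a\ge1/n$ for each reported arc a. Putting both marks on y_i explains the reported arcs with width 2.

By Lemmas 4 and 5 there are O(n log⁵ m) phases. Their costs are polynomially bounded integers, so F1 applies. □

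THEOREM 2. If c is integral, then (1) can be solved in Õ(n BIT(c)) expected steps for arbitrary real b and u.

PROOF. We scale the costs, as in Röck (1980). Let $c(k)=\lfloor c/2^k\rfloor$ for k = BIT(c), …, 0. These vectors can be computed in O(BIT(c)) steps by doubling and comparing. Lemma 8 gives an integral optimal potential for the first of them.

Suppose that y is integral and optimal for c(k+1). Let c′ be the reduced costs of c(k) with respect to 2y. By Lemma 2, c′ has an optimal potential in the box $[0,n-1]^V$. An arc with c′_a ≥ n has positive reduced cost throughout this box, and we fix it.

Apply Lemma 8 to the remaining problem. The resulting set Y(K) meets the box, and a shortest path computation finds an integral point z in the intersection. By (2), 2y + z is optimal for c(k) on the whole graph. We restore the fixed edges and proceed to the next value of k.

Once we have an optimal potential for c, we fix the arcs of positive reduced cost. We give the remaining edges independent uniform costs from {1, …, 4m} and apply Lemma 8 and Remark 1. We repeat if Remark 1 does not leave a forest.

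Each trial succeeds with probability at least 1/2, by the isolation argument of Gamarnik, Shah and Wei (2012). If the optimal flow is not unique, then some edge is at one of its bounds in an optimal basic flow and away from that bound in another optimal flow. Given the edge, the bound and the other costs, this can happen for at most one value of the edge's cost. The probability of failure is thus at most 2m/(4m). □

<u>Integral Supplies and Capacities</u>

Our second algorithm does not use the predictor. It shows how to carry out a single phase with real costs.

LEMMA 9. A phase with arbitrary real costs can be carried out, with an integral flow, in Õ(n) expected steps.

PROOF. We proceed in rounds, each of which fixes some arcs. For the current problem, let ω_e be the larger of the values ω_a for the two arcs of e. Use F2 in each component to choose a spanning forest T whose distribution is within 1/6 of uniform. Let μ(T) be the largest ω_e for e ∈ T, or 0 if T has no edges. We show that in Õ(1) expected steps we can either finish or remove every edge with ω_e ≥ μ(T).

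Replace c by the reduced costs that vanish on T. This changes no ω_a. Let τ ≥ 0 be the least number such that the problem stays feasible when all arcs with c_a > τ are fixed. We find τ by applying F1 to all candidate values in parallel. If τ = 0, the flow found is optimal, and we finish.

Suppose that τ > 0. An optimal potential varies by at most (n−1)μ(T) on each component of T. Every arc with c_a > (n−1)μ(T) therefore has ω_a > 0, and hence μ(T) ≥ τ/n.

The flow found for τ is optimal, with potential 0, when the costs of magnitude at most τ are replaced by 0. By Lemma 2, every arc with c_a > nτ has ω_a > 0. Fix these arcs. The values ω′_a of the remaining problem satisfy ω′_a ≥ ω_a.

Round the remaining costs down to multiples of γ = τ/(3n²), and solve the rounded problem by F1. By (2), shortest paths in the residual graph give its values ω̃_a. Lemma 2, applied in both directions, shows that ω̃_a and ω′_a are both infinite or differ by at most nγ. We may therefore fix every arc with ω̃_a > nγ. Since μ(T) ≥ 3nγ, this removes every edge with ω_e ≥ μ(T).

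It remains to count the rounds. With probability at least 1/3, fewer than half of the spanning forests T′ have μ(T′) < μ(T). In that case the round either increases the number of components or at least halves the number of spanning forests. The latter number is initially $m^{O(n)}$, and deleting edges never increases it. The expected number of rounds is therefore O(n log m). □

THEOREM 3. If b and u are integral, then (1) can be solved in Õ(n BIT(b,u)) expected steps for arbitrary real c.

PROOF. We use Edmonds-Karp scaling and round upward, as in Orlin (1984). For k = BIT(b,u), …, 0, problem k has capacities $\lceil u_e/2^k\rceil$ and supplies $\lceil b_i/2^k\rceil$, except that the vertex named in A2 balances the others. Each of these problems is feasible by A2, and the first is a phase.

Let x be an integral optimal flow for problem k+1. By Lemma 1, problem k has an optimal flow within 3m of 2x in each entry. Restrict the variables to these ranges and shift their lower bounds to 0. The result is a phase, and Lemma 9 applies. □

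## 5. A Lower Bound

The following is the parametric argument of Mulmuley (1999). We include it to show that free phases do not affect it. As in our algorithms, we assume that the input of a phase depends on b and u only through the outcomes of comparisons.

PROPOSITION 1. Count a phase as one step. An algorithm with p ≥ 2 processors that always solves (1) correctly needs Ω(n/log p) expected steps in the worst case, even if every cost is 0 or −1.

PROOF. There are networks with n vertices whose capacities are affine functions of a parameter λ on an interval, and whose maximum flow value has $2^{\Omega(n)}$ linear pieces. See Carstensen (1983) and Mulmuley (1999). A return edge of cost −1 and large capacity turns these into instances of (1).

Choose one value of λ inside each piece, and suppose that the expected number of steps is at most t. For some fixed choice of the random bits, the algorithm stops within 2t steps on at least half of the chosen values.

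On an interval where all earlier comparisons have the same outcomes, every real register is affine in λ. The next step cuts such an interval into at most 2p+1 parts. On a part where the algorithm has stopped, the optimal cost is affine, so the part contains at most one chosen value. Hence $(2p+1)^{2t}\ge2^{\Omega(n)}$. □

For polynomially many processors, Theorem 1 is therefore within a factor Õ(n^ε) of the best possible. Theorem 2 is within a polylogarithmic factor of the best possible when BIT(c) is polylogarithmic. We have no corresponding lower bound for Theorem 3.

We have not improved the parallel time when b, c and u are all real. Combining Theorem 1 with Lemma 9 gives only Õ(n^{2+ε}) steps. By Theorem 1, any method that carries out a phase in $\tilde O(n^{1-\delta})$ steps, for a fixed δ > 0, would give a subquadratic bound. Whether such a method exists is open.
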